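# The Optimal Rate of Least Squares Policy Evaluation for Any Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation by simulation of the solution of the projected Bellman equation, for discounted and average cost Markov chains. The methods LSPE(λ) and LSTD(λ) are known to have the best convergence rate among temporal difference methods. We find the best rate among all methods, with its exact constant, for chains with a regeneration state and bounded local structure. The number of states may grow arbitrarily with the length of the simulation. One method attains this rate in every regime: it forms the least squares equation from random rearrangements of the trajectory that preserve the transition counts. For λ > 0, the optimal variance can be smaller than that of LSPE(λ) by an arbitrarily large factor, and larger than the classical efficiency bound by an arbitrarily large factor.

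## 1 Introduction

We are concerned with the evaluation of a fixed policy in a finite Markov decision process, when the cost function is approximated by a combination $\Phi r$ of $s$ basis functions. The simulation methods TD(λ) [1, 2, 3], LSTD(λ) [4, 5] and LSPE(λ) [6] all converge to the solution $r^*$ of a projected Bellman equation. Konda [7] showed that no recursive TD(λ) method has a smaller asymptotic covariance than LSTD(λ). Yu and Bertsekas [8] showed that LSPE(λ) has this same covariance, under both the discounted and the average cost criteria. The methods compared in these results see a trajectory only through its features and costs. It remains to ask how well $r^*$ can be estimated by an arbitrary method, which may also notice that it has been in a state before.

For a fixed chain and a simulation of growing length, the classical answer is to estimate the transition matrix and solve the equation of the estimated model. In that limit, however, every state is visited many times, and function approximation is used precisely when this is not so. When there are as many states as samples, the classical efficiency bound need not be attainable. With still more states, the model-based estimate need not even be consistent (Examples 1 and 2).

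In this paper we give an exact answer that holds for all relative sizes of the state space and the simulation. We rearrange the observed transitions into a uniformly random trajectory, repeat this several times, and average the coefficients of the least squares equation. Our main result (Prop. 1) is that this *replay method* is locally asymptotically minimax among all estimators, with the exact constant. It requires no knowledge of the chain or of the regime. Its variance reduces to the classical bound when the sample is much larger than the state space, and to the variance obtained without replay when states are rarely revisited (Prop. 3). We also compute exactly what LSPE(λ) loses on a fixed chain (Prop. 4).

Efficiency theory for a fixed chain was developed by Greenwood and Wefelmeyer [9]. Schick and Wefelmeyer [10] showed that averages involving several consecutive transitions can be improved by using the Markov property. Mou, Pananjady, Wainwright, and Bartlett [11] give local minimax bounds for equations whose coefficients are stationary means of functions of the current state. For λ > 0, that formulation requires adding the trace to the state, and it does not use the Markov property of the original state. Duan and Wainwright [12] give minimax bounds for multistep methods up to constant factors. The benefit of pooling trajectories at common states is analyzed for fixed tabular problems by Cheikhi and Russo [13], and it motivates the expected traces of van Hasselt et al. [14]. To our knowledge, no earlier result identifies the optimal constant when the number of states grows with the sample.

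The idea of averaging over rearrangements is not new. It was used for tabular value estimation by Grünewälder and Obermayer [15], and in regenerative simulation by Calvin and Nakayama [16]. Rearrangements were counted by Whittle [17], and they can be sampled by the methods of [18, 19]. What is new here is that no estimator, biased or not, can do better. Results of this kind are known for sums over many independent small experiments (see Zhang [20]), but a large chain does not split into independent pieces. We show that the average over rearrangements is nearly a sum of local functions of the counts. We then construct a mixture of Markov chains whose score is exactly that sum.

Section 2 introduces the method and states the main result. Section 3 establishes the local approximation, and Section 4 uses it to prove optimality. Section 5 compares the optimal rate with those of existing methods, and Section 6 discusses the scope of the results.

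## 2 Preliminaries: Cycles and the Replay Method

We consider an irreducible chain with $n$ states, transition matrix $P$, invariant distribution $\pi$, transition costs $g(x,y)$, and feature vectors $\phi(x)\in\Re^s$. In the discounted case, $\beta\in(0,1)$, $\lambda\in[0,1]$, and we set $\eta^*=0$. In the average cost case, $\beta=1$, $\lambda\in[0,1)$, and $\eta^*$ is the average cost. Let $\alpha=\beta\lambda$. For the stationary chain, define

$$z_k=\sum_{j\le k}\alpha^{k-j}\phi(x_j),\qquad A=E\big[z_k(\beta\phi(x_{k+1})-\phi(x_k))'\big],\qquad b=E\big[z_k(g(x_k,x_{k+1})-\eta^*)\big].$$

The limit of LSPE(λ) and LSTD(λ) is $r^*=-A^{-1}b$; see [8]. We fix $a\in\Re^s$ and consider the estimation of $a'r^*$.

### 2.1 The Projected Equation in Terms of Cycles

Fix a state $o$. A *cycle* is a path $\omega=(x_0,\dots,x_T)$, $T\ge1$, that starts and ends at $o$ and avoids $o$ in between. We write $|\omega|=T$, and we denote by $V(\omega)$ the set of its states other than $o$. Let $\omega(e)$ be the number of times it uses the transition $e$, and let $\omega(x)=\sum_y\omega(x,y)$. In sums and inner products, $\omega$ stands for the vector $(\omega(e))_e$.

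Let $Q$ be the law of a cycle of the chain, and put $q(e)=E\,\omega(e)$ and $q(x)=E\,\omega(x)$. The data are $K$ independent cycles $\omega_1,\dots,\omega_K$. They may be viewed as one trajectory run until its $K$th return to $o$, or as $K$ separate episodes.

With the row vectors $y_k=\big(\beta\phi(x_{k+1})'-\phi(x_k)',\ g(x_k,x_{k+1}),\ 1\big)$, let $f(\omega)$ consist of

$$f_1=\sum_{0\le j\le k<T}\alpha^{k-j}\phi(x_j)y_k,\qquad f_2=\sum_{j<T}\alpha^{T-j}\phi(x_j),\qquad f_3=\sum_{k<T}\alpha^ky_k,$$

$$f_4=\alpha^T,\qquad f_5=\sum_{k<T}g(x_k,x_{k+1}),\qquad f_6=T,$$

and let $m=Ef(\omega)$. The trace carried into a cycle is independent of that cycle and has mean $m_2/(1-m_4)$. Hence

$$\big[\,A,\ \ b+\eta^*Ez_k,\ \ Ez_k\,\big]=\frac1{m_6}\Big(m_1+\frac{m_2m_3}{1-m_4}\Big),\tag{1}$$

with $\eta^*=m_5/m_6$ in the average cost case. Thus $r^*=\Psi(m)$ for a rational function $\Psi$. If we substitute the sample mean of $f$ for $m$, we obtain a form of LSTD(λ) in which the trace carried across $o$ is replaced by its estimated mean.

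### 2.2 The Replay Method

Let $N=\omega_1+\dots+\omega_K$ be the vector of transition counts, and let $N(x)=\sum_yN(x,y)$. Put $P_N(x,y)=N(x,y)/N(x)$, with $P_N(x,o)=1$ if $N(x)=0$. For a set $B$ of states other than $o$, define

$$\Delta_B(N)=\det\big(I-(P_N)_B\big),$$

where the subscript $B$ selects a principal submatrix. We write $\Delta(N)$ when $B$ consists of all states other than $o$.

A *loop* is a closed path that avoids $o$. Give each $x\in B$ an independent arrow, pointing to $y$ with probability $P_N(x,y)$. By the matrix-tree theorem, $\Delta_B(N)$ is the probability that the arrows contain no loop. The same interpretation holds for any stochastic matrix. We denote by $\mathcal T^B$ the arrows conditioned on containing no loop.

A list of cycles is determined by the order in which the transitions out of each state are used. A choice of orders arises from a list exactly when the last exits from the states other than $o$ contain no loop. This gives Whittle's formula [17, 18]: if $N$ is a nonnegative integer vector with equal inflow and outflow at each state, the number of lists with counts $N$ is

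$$\Delta(N)\prod_xN(x)!\Big/\prod_eN(e)!.\tag{2}$$

All these lists have the same probability. So, given $N$, the data are uniformly distributed over them, whatever $P$ may be.

A *replay* is a new sample from this uniform distribution. To generate one, we draw the last exits by Wilson's algorithm [19], put the other exits from each state in random order, and follow them from $o$.

The **replay method** generates $J$ replays, independently given $N$, and averages $f$ over their $JK$ cycles to obtain $\hat m$. It returns $\hat r=\Psi(\hat m)$. To keep moments finite, we truncate the components of $\hat r$ to $[-\log K,\log K]$, and we set $\hat r=0$ if the linear system is singular.

The variance of the method is governed by

$$F(\omega)=a'\nabla\Psi(m)\,\big(f(\omega)-m\big),\qquad S=\sum_{k=1}^KF(\omega_k),\qquad U=E[S\mid N],$$

$$V_K=\frac1K\operatorname{Var}(U),\tag{3}$$

where $\nabla\Psi$ is the Jacobian of $\Psi$.

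### 2.3 The Main Result

For each $K$, let a problem be given, with any number of states. The quantities $s,\beta,\lambda,a$ are fixed. We suppress the dependence of $P,g,\phi$ on $K$.

**Assumption 1.** *There is a constant $\tau$, independent of $K$, such that:*

*(a) From every state, the expected number of transitions until the next visit to $o$ is at most $\tau$.*

*(b) For every $x\ne o$ and every possible transition $e$ into or out of $x$, we have $q(e)\ge q(x)/\tau$.*

*(c) $\|\phi(x)\|$, $|g(x,y)|$ and $\|A^{-1}\|$ are at most $\tau$.*

Part (b) says that the nonzero transition probabilities of the chain and of its time reversal are bounded below, except in the row of $o$. Every fixed problem with $A$ invertible satisfies the assumption. Parts (a) and (b) also hold for random walks on graphs of bounded degree and arbitrary size, if at each step, with a fixed probability, the walk passes through $o$ and restarts from its invariant distribution.

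Let $\delta_K\to0$ with $\sqrt K\delta_K\to\infty$. We denote by $\mathcal N_K$ the set of chains $\tilde P$ that have the same possible transitions as $P$ and satisfy

$$\sum_\omega|\tilde Q(\omega)-Q(\omega)|\le\delta_K,\qquad \tilde E\,e^{|\omega|/(4\tau)}\le2.$$

A tilde always refers to such a chain. Part (a) and the Markov property give $E|\omega|^k\le k!\,\tau^k$, so

$$Ee^{u|\omega|}\le(1-u\tau)^{-1},\qquad 0\le u<1/\tau.\tag{4}$$

In particular, $P\in\mathcal N_K$. The local risk of an estimator $\hat\psi$ is

$$\mathcal R_K(\hat\psi)=\sup_{\tilde P\in\mathcal N_K}K\,\tilde E\big(\hat\psi-a'r^*(\tilde P)\big)^2.$$

The estimator may be any function of the data and of independent randomness. It may also depend on $P$, $g$, $\phi$ and $\delta_K$.

**Proposition 1.** *Let Assumption 1 hold, and let $J\to\infty$ as $K\to\infty$. Then*

$$\inf_{\hat\psi}\mathcal R_K(\hat\psi)=V_K+o(1),\qquad \mathcal R_K(a'\hat r)=V_K+o(1).$$

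*Moreover, if $V_K\to V$, then under $P$ the error $\sqrt K\,a'(\hat r-r^*)$ converges in distribution to a Gaussian variable with mean $0$ and variance $V$.*

Since $\hat r$ does not depend on $a$, it is optimal in all directions simultaneously.

We collect some conventions and elementary facts for the proof. Constants $C$ never depend on $n$, $K$ or $\tilde P$, and subscripts indicate further parameters on which they depend. Terms $o(1)$ are uniform over $\mathcal N_K$. About the target, we use only that $\|f(\omega)\|\le C|\omega|^2$, and that $\Psi$ and its first two derivatives are bounded on a ball of fixed radius around $m$. Both facts follow from Assumption 1.

By the Cauchy–Schwarz inequality, for each $k$,

$$\sum_\omega|\omega|^k\,|\tilde Q(\omega)-Q(\omega)|=o(1).\tag{5}$$

Distances are measured in the undirected transition graph with $o$ removed. By part (b), this graph has bounded degree, and the values of $q$ at adjacent states are within a factor $\tau$. Together with part (a), this gives, for $x\ne o$,

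$$Q\big(\omega\text{ passes within distance }\rho\text{ of }x\big)\le C_\rho\, q(x)\le C_\rho\,\tau\,Q\big(x\in V(\omega)\big).\tag{6}$$

For a function $G$ of count vectors, put $\partial_\omega G(N)=G(N+\omega)-G(N)$. Write the observed counts as $N=N^-+\omega$, where $\omega=\omega_K$. The Efron–Stein inequality [21, Theorem 3.1] gives

$$\widetilde{\operatorname{Var}}\,G(N)\le K\,\tilde E\big(\partial_\omega G(N^-)\big)^2.\tag{7}$$

## 3 Local Structure of the Replay Average

The function $U$ depends on all the counts through a determinant. In this section we approximate it by functions of the following simple form.

We call a sequence of functions $G$, indexed by $K$, *tame* if

$$G(N)=c\cdot N+\sum_{i\in I}\gamma_i\,e^{-\theta_i\cdot N},\tag{8}$$

where $I$ is finite, the vectors $\theta_i$ are nonnegative and nonzero, and for some constant $C$:

- $|c(e)|\le C$ and $|\gamma_i|\le C$;
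- each transition belongs to the support of at most $C$ of the $\theta_i$;
- $Q(\theta_i\cdot\omega>0)\le C/K$ for all $i$.

### 3.1 Dependence on Distant Counts

For a cycle $w$, let $u_w(N)$ be the expected number of copies of $w$ in a uniformly random list with counts $N$. Then $U=\sum_wF(w)u_w(N)$. With $(k)_j=k(k-1)\cdots(k-j+1)$, define for $B\supseteq V(w)$

$$p_w(N)=\frac{\prod_e(N(e))_{w(e)}}{\prod_{x\ne o}(N(x))_{w(x)}},\qquad u_w^B(N)=p_w(N)\frac{\Delta_B(N-w)}{\Delta_B(N)}.\tag{9}$$

Both are defined to be zero unless $N\ge w$. Applying (2) to the lists that begin with $w$, we see that $u_w=u_w^B$ when $B$ consists of all states other than $o$.

The *mass* of a loop $(x_0,\dots,x_k)$, $x_k=x_0$, is the product of its transition probabilities divided by $k$. Let $\mu_N(X,Y)$ be the total mass under $P_N$ of the loops that meet both $X$ and $Y$. The next proof uses the standard expansion of a determinant in loops [22, Chapter 9].

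**Lemma 1.** *Let $N$ be the counts of a list of cycles, let $2\le|w|\le l$, and let $B\supseteq V(w)$. Put $n_w=\min\{N(e):w(e)>0\}$. Then:*

*(a) $p_w(N)\le C_ln_w$, $\ |u_w^B(N)-p_w(N)|\le C_l$, and $|\partial_\omega u_w^B(N)|\le C_l|\omega|$ for every cycle $\omega$.*

*(b) If $X\cap V(w)=\emptyset$, then $|u_w^B(N)-u_w^{B\setminus X}(N)|\le C_l\,\mu_N(V(w),X)$.*

*Proof.* (a) Suppose $N\ge w$, since otherwise the first two bounds are trivial. Let $e_1,\dots,e_T$ be the transitions of $w$ and $x_1,\dots,x_{T-1}$ its intermediate states. Then

$$p_w(N)\le C_l\prod_jN(e_j)\Big/\prod_jN(x_j).$$

For any $i$, pair $x_j$ with $e_j$ when $j<i$, and with $e_{j+1}$ when $j\ge i$. Each paired ratio is at most 1, so $p_w\le C_lN(e_i)$.

Call $x\in V(w)$ *exhausted* if $N(x)=w(x)$. Let $P^w$ be the matrix $P_{N-w}$ with the row of each exhausted state replaced by a unit mass on the last exit of $w$ from that state. No transition of $N-w$ enters an exhausted state, and the last exits of $w$ contain no loop. The replacement therefore leaves the probability of having no loop unchanged. The matrices $P^w$ and $P_N$ agree outside the rows of $V(w)$, and $P^w$ vanishes wherever $P_N$ does. Hence

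$$u_w^B=p_w+E\big[p_w\,(\ell(\mathcal T^B)-1)\big],\qquad \ell(\mathcal T)=\prod_{x\in V(w)}\frac{P^w(x,\mathcal T(x))}{P_N(x,\mathcal T(x))}.\tag{10}$$

Each factor of $\ell$ lies in $[0,l+1]$. If $n_w\ge2l$, each factor has the form

$$\frac{1-w(x,y)/N(x,y)}{1-w(x)/N(x)},$$

and is within $C_l/n_w$ of 1. In either case, $|p_w(\ell-1)|\le C_l$.

For the third bound it now suffices to consider $\partial_\omega p_w$. If $n_w\le2l+|\omega|$, both $p_w(N)$ and $p_w(N+\omega)$ are at most $C_l|\omega|$. Otherwise, each factor in $p_w$ changes by a relative amount of at most $2|\omega|/n_w$, and the bound follows from $p_w\le C_ln_w$.

(b) By (10), it suffices to compare the laws of $\mathcal T^B$ and $\mathcal T^{B\setminus X}$ on $V(w)$. Fix arrows $\sigma$ on $V(w)$ that have positive probability under $\mathcal T^B$. Let $P^\sigma$ be $P_N$ with the rows of $V(w)$ replaced by these arrows. Their probability under $\mathcal T^B$ is

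$$\prod_{x\in V(w)}P_N(x,\sigma(x))\cdot\frac{\det(I-P^\sigma_B)}{\det(I-(P_N)_B)},$$

and similarly for $B\setminus X$.

For a substochastic matrix $M$ with $\det(I-M)>0$, the quantity $-\log\det(I-M)=\sum_k\operatorname{tr}(M^k)/k$ is the total mass of its loops. The probability for $B$ divided by that for $B\setminus X$ is therefore $e^{\mu_1-\mu_2}$, where $\mu_1$ and $\mu_2$ are the masses, under $P_N$ and $P^\sigma$, of the loops in $B$ that meet $X$. Loops that avoid $V(w)$ have equal masses under the two matrices. So $\mu_1-\mu_2\le\mu:=\mu_N(V(w),X)$.

Thus the second law dominates $e^{-\mu}$ times the first, and their total variation distance is at most $\mu$. □

### 3.2 Long Loops of the Empirical Chain

To use Lemma 1, we must show that long loops have small mass, even though $P_N$ may be a poor estimate of $P$. Let $H_k(x,N)$ be the probability that the chain $P_N$, started at $x$, avoids $o$ through time $k$. Put

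$$h_\rho(x,N)=\sum_{k>\rho}kH_k(x,N),\qquad Y_\rho=\sum_{x\in V(\omega)}\big(h_\rho(x,N^-)+h_\rho(x,N)\big),$$

where $N=N^-+\omega$ as in (7).

**Lemma 2.** *As $\rho\to\infty$, we have $\tilde EY_\rho^2\to0$, uniformly in $K$ and $\tilde P\in\mathcal N_K$.*

*Proof.* We use a weak Poincaré argument (cf. [23]). Let $v_t(x)$ be the mean of $H_k(x,N)$ when $k$ is Poisson with mean $t$. Then $0\le v_t\le1$, $v_t(o)=0$, and $dv_t/dt=(P_N-I)v_t$ outside $o$. Put $\mathcal E(t)=\sum_xN(x)v_t(x)^2$. Since inflow equals outflow at each state,

$$\frac{d\mathcal E}{dt}=-\sum_{x,y}N(x,y)\big(v_t(x)-v_t(y)\big)^2.$$

Along a cycle of length at most $L$, the sum of the values $v_t^2$ is at most $L^2$ times the sum of the squared increments. If $Z_L$ is the total length of the observed cycles longer than $L$, it follows that $d\mathcal E/dt\le-(\mathcal E-Z_L)/L^2$. Hence

$$\mathcal E(t)\le Z_L+e^{-t/L^2}\sum_j|\omega_j|.$$

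Take $t=k/2$ and $L=k^{1/3}$. Markov's inequality gives $v_t\ge H_k/2$, so

$$\tilde E\sum_xN(x)H_k(x,N)^2\le K\epsilon_k,\qquad \epsilon_k=Ce^{-k^{1/3}/C}.\tag{11}$$

The same bound holds for $N^-$.

By exchangeability of the cycles, (11) implies $\tilde E\sum_{x\in V(\omega)}H_k(x,N)^2\le\epsilon_k$.

For $N^-$, which is independent of $\omega$, let $p(x)=\tilde Q(x\in V(\omega))$. The number of the first $K-1$ cycles that visit $x$ is binomial, so

$$\tilde E\big[1/N^-(x);\ N^-(x)>0\big]\le\frac2{Kp(x)}.$$

Also, $H_k(x,N^-)=0$ when $k\ge1$ and $N^-(x)=0$. By the Cauchy–Schwarz inequality and (11),

$$\tilde E\sum_{x\in V(\omega)}H_k(x,N^-)^2=\sum_xp(x)\tilde EH_k(x,N^-)^2\le\Big(2\epsilon_k\sum_xp(x)\Big)^{1/2}\le C\epsilon_k^{1/2}.$$

For either count vector, the sums over $V(\omega)$ satisfy $(\sum H_k)^2\le|\omega|^{3/2}(\sum H_k^2)^{1/2}$. One more application of the Cauchy–Schwarz inequality shows that $\sum H_k$ has $L^2$ norm at most $C\epsilon_k^{1/8}$. The result follows because $\sum_kk\,\epsilon_k^{1/8}<\infty$. □

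**Remark 1.** The expected number of steps of Wilson's algorithm on the visited states is at most $\sum_{x:N(x)>0}\sum_kH_k(x,N)$. By (11), this has mean $O(K)$. Thus the expected cost of a replay is of the same order as that of one pass over the data.

### 3.3 Approximation by Tame Functions

**Proposition 2.** *Under Assumption 1, for every $\epsilon>0$ there is a tame sequence $G$ such that*

$$\limsup_{K\to\infty}\ \sup_{\tilde P\in\mathcal N_K}\frac1K\widetilde{\operatorname{Var}}(U-G)\le\epsilon.$$

*Proof.* We make three successive approximations, each with arbitrarily small error in this sense.

*Step 1: short cycles.* Conditional expectation does not increase variance. So replacing $F$ by $F\,1\{|\omega|\le l\}$ has error at most $\tilde E[F^2;|\omega|>l]$, which is small for large $l$. Fix $l$, and let the constants depend on it. The cycle $(o,o)$, if it is possible, contributes a multiple of $N(o,o)$, which we put in the linear part of $G$. Below, $w$ ranges over the cycles with $2\le|w|\le l$. At most $C$ of these pass through any given state other than $o$.

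*Step 2: local determinants.* Let $B_w$ be the set of states within distance $R$ of $V(w)$, and write $u_w^R=u_w^{B_w}$. By (7), it suffices to make

$$\sum_w\big|\partial_\omega(u_w-u_w^R)(N^-)\big|$$

small in $L^2$. We split the sum according to whether $V(w)$ is within distance $\rho$ of $V(\omega)$.

If it is not, then $u_w^{B\setminus V(\omega)}$ has the same value at $N^-$ and at $N$, for any $B\supseteq V(w)$. By Lemma 1(b), the term of $w$ is at most

$$C\big(\mu_{N^-}+\mu_N\big)\big(V(w),V(\omega)\big).$$

A loop counted here has some length $k>\rho$, and it meets at most $Ck$ of the sets $V(w)$. The loops of length $k$ through a state $x$ have total mass at most $H_k(x,\cdot)$. The distant terms therefore sum to at most $CY_\rho$, where $C$ does not depend on $R$. Using Lemma 2, we fix $\rho$ so that this is small.

There are at most $C_\rho|\omega|$ remaining terms, each bounded by $C$. It therefore suffices to show that their maximum tends to zero in probability as $K\to\infty$ and then $R\to\infty$. By Lemma 1(b), at either count vector,

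$$|u_w-u_w^R|\le C\sum_{y\in V(w)}h_R(y,\cdot).$$

Let $W$ be the set of states within distance $\rho+l$ of $V(\omega)$. By (5), (6) and the independence of $\omega$ and $N^-$, for each $\epsilon_1>0$,

$$\widetilde{\Pr}\Big(\max_{y\in W}h_R(y,N^-)>\epsilon_1\Big)\le o(1)+C_\rho\sum_y\tilde Q\big(y\in V(\omega)\big)\,\widetilde{\Pr}\big(h_R(y,N^-)>\epsilon_1\big)\le o(1)+\frac{C_\rho\tilde EY_R}{\epsilon_1}.$$

The chains $P_N$ and $P_{N^-}$ agree until they reach $V(\omega)$, so

$$H_k(y,N)\le H_{\lfloor k/2\rfloor}(y,N^-)+\sum_{x\in V(\omega)}H_{\lfloor k/2\rfloor}(x,N).$$

Hence $h_{2R+1}(y,N)\le5\big(h_R(y,N^-)+Y_R\big)$. Lemma 2 now gives the required convergence at both count vectors. We fix a sufficiently large $R$.

*Step 3: linear and exponential terms.* Let $E_w$ be the set of possible transitions with an endpoint in $B_w$. The function $u_w^R$ depends only on the counts in $E_w$. Since degrees are bounded, it belongs, up to a renaming of its variables, to a finite list that does not depend on $K$. Put $\sigma_w=K\max_{e\in E_w}q(e)$. By Assumption 1(b), the vector $y_w=(Kq(e)/\sigma_w)_{e\in E_w}$ has entries in $[1/C_R,1]$.

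We will choose $\epsilon_1\in(0,1)$ small, then $\Lambda\ge1$ large, and then $M$ large. Let $\mathcal G$ be the event that $|\omega|\le\Lambda$ and

$$|N^-(e)-Kq(e)|\le\epsilon_1Kq(e)+\Lambda\tag{12}$$

for every $e$ in every set $E_w$ that $\omega$ meets. We claim that

$$\widetilde{\Pr}(\mathcal G^c)\le\frac{C_R}{\epsilon_1\Lambda}+o(1).\tag{13}$$

By (6) and Assumption 1(b), the probability that (12) fails for one of these transitions is at most

$$\delta_K+C_R\sum_eq(e)\,\widetilde{\Pr}\big((12)\text{ fails at }e\big).$$

Couple the first $K-1$ cycles maximally with cycles of law $Q$, whose counts we denote by $N^0$. By (5), $\sum_eE|N^-(e)-N^0(e)|=o(K)$. By Markov's inequality, the events $|N^-(e)-N^0(e)|>\epsilon_1Kq(e)/2$ contribute $o(1)$ to the sum. Assumption 1(a) gives $E\omega(e)^2\le Cq(e)$, and hence $E(N^0(e)-Kq(e))^2\le CKq(e)$. By Chebyshev's inequality, $|N^0(e)-Kq(e)|$ exceeds $\epsilon_1Kq(e)/2+\Lambda$ with probability at most $C/(\epsilon_1\Lambda)$. Since $\sum_eq(e)\le\tau$ and $\widetilde{\Pr}(|\omega|>\Lambda)\le C/\Lambda$, we obtain (13).

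We now define an approximation $G_w$ of $u_w^R$.

Suppose first that $\sigma_w>M$. When all counts in $E_w$ exceed $l$, formula (9) has the form

$$u_w^R(N)=\sigma_w\,\Theta(N/\sigma_w,\,1/\sigma_w),$$

where $\Theta$ belongs to a finite list of rational functions. The denominators of $\Theta$ are bounded below at $(y_w,0)$. Indeed, the entries of $y_w$ are bounded below, and $\det(I-P_{B_w})\ge\tau^{-|B_w|}$. The latter holds because, by Cramer's rule, deleting a state multiplies the determinant by an expected number of visits to that state, which is at most $\tau$.

Thus $\Theta$ has bounded first and second derivatives in a neighborhood of $(y_w,0)$ of fixed radius. Let $G_w(N)=\nabla_y\Theta(y_w,0)\cdot N$. If $\epsilon_1$ and $\Lambda/M$ are small enough, the mean value theorem gives, on $\mathcal G$,

$$\big|\partial_\omega(u_w^R-G_w)(N^-)\big|\le C_R|\omega|\,(\epsilon_1+\Lambda/M).\tag{14}$$

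Suppose next that $\sigma_w\le M$. If $\mathcal G$ occurs and $\omega$ meets $E_w$, the total count of $N$ on $E_w$ is at most a constant $\Lambda_1\ge1$ determined by $R,\Lambda,M$. Multiply $u_w^R$ by a function of the total count that equals 1 up to $\Lambda_1$, equals 0 beyond $2\Lambda_1$, and is linear in between. By Lemma 1(a), the differences of the product are bounded by $C|\omega|$, with $C$ independent of $\Lambda_1$.

The product has finite support. Extend it by zero to the vectors that are not restrictions of count vectors. By the Stone–Weierstrass theorem, it is uniformly within $\epsilon_1$ of a polynomial $G_w$ in the variables $2^{-N(e)}$, $e\in E_w$. These polynomials can be taken from a finite list. Then (14) again holds on $\mathcal G$.

In both cases, the left side of (14) is always at most $C_R|\omega|$, and it vanishes for all but $C_R|\omega|$ cycles $w$. Here $C_R$ does not depend on $\epsilon_1,\Lambda,M$. By (7), (13), (14) and the Cauchy–Schwarz inequality, the error of this step is at most

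$$C_R\Big((\epsilon_1+\Lambda/M)^2+(\epsilon_1\Lambda)^{-1/2}\Big)+o(1).$$

This can be made arbitrarily small by choosing the parameters in the stated order.

Finally, $G=\sum_wF(w)G_w$, with its constant term removed, is tame. Each transition belongs to boundedly many sets $E_w$, and each exponential term is supported on a set $E_w$ with $\sum_{e\in E_w}q(e)\le C_RM/K$. □

## 4 Optimality of the Replay Method

### 4.1 Fluctuations of Tame Functions

For a function of the form (8), we say that $\omega$ *touches* $i$ if $\theta_i\cdot\omega>0$. If the function is tame, a cycle touches at most $C|\omega|$ indices, and Hölder's inequality gives

$$E\big[|\omega|^2;\ \omega\text{ touches }i\big]\le CK^{-3/4}.\tag{15}$$

**Lemma 3.** *Let $G$ be tame, and let $X_K=(G-EG)/\sqrt K$.*

*(a) For each real $u$, $\limsup_KEe^{uX_K}<\infty$.*

*(b) Along any subsequence on which $\operatorname{Var}X_K$ converges, $X_K$ converges in distribution to a centered Gaussian variable with the limiting variance.*

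*(c) $\widetilde{\operatorname{Var}}\,G=\operatorname{Var}G+o(K)$, uniformly over $\mathcal N_K$.*

*Proof.* Let $I(\omega,\bar\omega)$ be the number of indices touched by both $\omega$ and $\bar\omega$. From (8),

$$|\partial_\omega G|\le C|\omega|,\qquad|\partial_\omega\partial_{\bar\omega}G|\le C\,I(\omega,\bar\omega).\tag{16}$$

Put $G_k(\omega)=E[\partial_\omega G(N-\omega_k)\mid\omega_1,\dots,\omega_{k-1}]$. The martingale differences of $G$ are $G_k(\omega_k)-\int G_k\,dQ$, and they are bounded by $C|\omega_k|$. By (4), for large $K$, each difference contributes a conditional factor of at most $1+C_u/K$ to $Ee^{uX_K}$. This proves (a).

The conditional variance of the $k$th difference is $v_k=\operatorname{Var}_Q(G_k)$. By (15) and (16), replacing an earlier cycle $\omega_j$ by $\bar\omega_j$ changes $v_k$ by at most $C(|\omega_j|+|\bar\omega_j|)K^{-3/4}$. The Efron–Stein inequality gives $\operatorname{Var}v_k\le CK^{-1/2}$, so $K^{-1}\sum_kv_k-\operatorname{Var}X_K\to0$ in $L^2$. The differences also have bounded third moments. Part (b) follows from the martingale central limit theorem [24, Corollary 3.1].

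For (c), define $\tilde G_k$ in the same way under $\tilde P$, and couple the two samples maximally, cycle by cycle. Since $\int I(\omega,\bar\omega)\,dQ(\omega)\le C|\bar\omega|/K$, relations (5) and (16) give

$$E\int|\tilde G_k-G_k|\,dQ\le K\cdot\frac CK\sum_\omega|\omega|\,|\tilde Q(\omega)-Q(\omega)|=o(1).$$

Both functions are bounded by $C|\omega|$, so their difference also tends to zero in mean square. Using (5) once more, we obtain $E\operatorname{Var}_{\tilde Q}(\tilde G_k)=Ev_k+o(1)$, uniformly in $k$. Summing over $k$ proves (c). □

### 4.2 The Upper Bound

Under $\tilde P$, each replay has the law of the original sample. Hence $\tilde E\hat m=\tilde m$, and by convexity $\tilde E\|\hat m-\tilde m\|^4\le C/K^2$. By (5), $\tilde m-m=o(1)$. Taylor's formula near $\tilde m$, and the truncation away from it, give for large $K$

$$\big\|\hat r-\Psi(\tilde m)-\nabla\Psi(\tilde m)(\hat m-\tilde m)\big\|\le C(\log K)\,\|\hat m-\tilde m\|^2.$$

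Given $N$, the replays are independent, so $\hat m$ differs from its conditional mean by $O((JK)^{-1/2})$ in $L^2$. Since $\nabla\Psi(\tilde m)=\nabla\Psi(m)+o(1)$, we conclude that

$$\sqrt K\,a'\big(\hat r-r^*(\tilde P)\big)-\frac{U-\tilde EU}{\sqrt K}\to0\quad\text{in }L^2,$$

uniformly over $\mathcal N_K$.

Prop. 2 and Lemma 3(c), with $\epsilon$ arbitrary, imply that $\widetilde{\operatorname{Var}}(U)/K=V_K+o(1)$. Thus $\mathcal R_K(a'\hat r)=V_K+o(1)$. In the same way, Prop. 2 and Lemma 3(b) give the asymptotic normality asserted in Prop. 1.

### 4.3 The Lower Bound

We would like to tilt the law of the data by $\exp(\kappa G/\sqrt K)$, but the result need not be a mixture of Markov chains. It becomes one after an additional tilt that does not depend on $\kappa$. In the Gaussian limit, the additional tilt is a known shift and has no effect on the information about $\kappa$.

Fix $\epsilon>0$, a tame sequence $G$ from Prop. 2, and $L>0$. Constants may now depend on these. Put

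$$G^+(N)=\sum_i|\gamma_i|\,e^{-\theta_i\cdot N}.$$

For $|\kappa|\le L$ and $K$ large, let $\mathbb P_\kappa$ be the law of the data whose density with respect to $Q^K$ is proportional to

$$\exp\big((\kappa G+LG^+)/\sqrt K\big).\tag{17}$$

By Lemma 3(a), these densities are bounded in $L^2(Q^K)$.

*Step 1: $\mathbb P_\kappa$ is a mixture of Markov chains.* The numbers $\bar\nu_i=(\kappa\gamma_i+L|\gamma_i|)/\sqrt K$ are nonnegative. Expanding the exponential, we write (17) as

$$\sum_{\nu\in\{0,1,\dots\}^I}\ \prod_i\frac{\bar\nu_i^{\nu_i}}{\nu_i!}\ \prod_{k=1}^K\ell_\nu(\omega_k),\qquad \ell_\nu(\omega)=\exp\Big(\frac{\kappa\,c\cdot\omega}{\sqrt K}-\sum_i\nu_i\,\theta_i\cdot\omega\Big).$$

This defines a joint law of $\nu$ and the data, with two properties:

- Given $\nu$, the cycles are independent with law $\tilde Q\propto\ell_\nu Q$.
- Given the data, the $\nu_i$ are independent Poisson variables with means $\bar\nu_ie^{-\theta_i\cdot N}\le C/\sqrt K$.

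The weight $\ell_\nu(\omega)Q(\omega)$ is a product of weights $W(x,y)$ along $\omega$. Its total mass $Z$ is finite by (4). For $x\ne o$, let $h(x)$ be the total weight of the paths from $x$ stopped at $o$, and let $h(o)=1$. Define

$$\tilde P(x,y)=\frac{W(x,y)h(y)}{h(x)}\quad(x\ne o),\qquad \tilde P(o,y)=\frac{W(o,y)h(y)}Z.$$

This is a Markov chain with the same possible transitions as $P$, and its cycle law is $\tilde Q$.

*Step 2: the chain $\tilde P$ is close to $P$.* All estimates in this step and the next are uniform in $|\kappa|\le L$. For a fixed cycle $\omega$, let $D$ be the sum of the $\nu_i$ over the indices it touches. The Poisson property gives

$$ED\le C|\omega|/\sqrt K,\qquad ED(D-1)\le C|\omega|^2/K.$$

With $u=\kappa\,c\cdot\omega/\sqrt K$, we have

$$\Big|\ell_\nu(\omega)-1-u-\sum_i\nu_i\big(e^{-\theta_i\cdot\omega}-1\big)\Big|\le e^{|u|}\big(u^2+|u|D\big)+D(D-1).\tag{18}$$

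Multiply the right side by $|\omega|^2$ and integrate with respect to $Q$. By (4), the result has mean $O(1/K)$. It follows also that $\int|\omega|^2|\ell_\nu-1|\,dQ$ has mean $O(K^{-1/2})$.

Consequently $Z-1$, $\sum_\omega|\tilde Q(\omega)-Q(\omega)|$ and $\tilde m-m$ are all $O(K^{-1/2})$ in probability. Since $\ell_\nu\le e^{C|\omega|/\sqrt K}$, (4) also gives $\tilde Ee^{|\omega|/(4\tau)}\le(4/3+o(1))/Z$. Therefore $\tilde P\in\mathcal N_K$ with probability tending to 1.

*Step 3: the target is asymptotically affine in $\kappa$.* Recall that $\int F\,dQ=0$, and put

$$d_i=\int F(\omega)\big(e^{-\theta_i\cdot\omega}-1\big)\,dQ.$$

We have $\sum_i|d_i|\le C$, and $|d_i|\le CK^{-3/4}$ by (15). Taylor's formula and (18) give

$$\sqrt K\,a'\big(r^*(\tilde P)-r^*(P)\big)=\kappa\int F\,(c\cdot\omega)\,dQ+\sqrt K\sum_i\nu_id_i+o_p(1),$$

where $o_p(1)$ denotes a term tending to zero in probability.

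Given the data, the second term on the right has variance at most $C\sqrt K\sum_id_i^2\to0$, and mean

$$\sum_i(\kappa\gamma_i+L|\gamma_i|)\,d_i\,e^{-\theta_i\cdot N}.\tag{19}$$

By (7), the variance of (19) under $Q^K$ is $O(K^{-1/2})$. Since the densities of $\mathbb P_\kappa$ are bounded in $L^2$, expression (19) is within $o_p(1)$ of its $Q^K$-mean under $\mathbb P_\kappa$ as well.

Let $\zeta_i=\int e^{-\theta_i\cdot\omega}dQ=1-O(1/K)$. Under $Q^K$,

$$Ee^{-\theta_i\cdot N}=\zeta_i^K,\qquad\operatorname{Cov}\big(S,e^{-\theta_i\cdot N}\big)=Kd_i\,\zeta_i^{K-1}.$$

Hence, with the bounded sequences $b_K=\operatorname{Cov}(S,G)/K$ and $b_K^+=\operatorname{Cov}(S,G^+)/K$,

$$\sqrt K\,a'\big(r^*(\tilde P)-r^*(P)\big)=\kappa b_K+Lb_K^++o_p(1).\tag{20}$$

*Step 4: the information bound.* It suffices to work along a subsequence on which $V_K$, $b_K$ and the covariance matrix of $(G,G^+)/\sqrt K$ converge. The Fisher information of the exponential family (17) is

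$$\mathcal I_K(\kappa)=\operatorname{Var}_{\mathbb P_\kappa}(G)/K.$$

Linear combinations of $G$ and $G^+$ are tame. By Lemma 3, the centered pair $(G,G^+)/\sqrt K$ converges to a Gaussian vector and has bounded exponential moments. An exponential tilt does not change the covariance of a Gaussian vector. Therefore $\mathcal I_K(\kappa)-\operatorname{Var}(G)/K\to0$, boundedly on $[-L,L]$.

Give $\kappa$ a squared cosine density on $[-L,L]$, vanishing at the endpoints. Its Fisher information is less than $10/L^2$. The van Trees inequality [25] states that every statistic $X$ satisfies

$$E\big(X-\kappa b_K-Lb_K^+\big)^2\ge\frac{b_K^2}{E\,\mathcal I_K(\kappa)+10/L^2}.\tag{21}$$

Let $\mathcal A$ be the event that $\tilde P\in\mathcal N_K$ and that the remainder in (20) is at most 1 in absolute value. This event depends only on $(\kappa,\nu)$, and its probability tends to 1. On $\mathcal A$, the left side of (20) lies in a fixed bounded interval.

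Given an estimator $\hat\psi$, let $X$ be $\sqrt K(\hat\psi-a'r^*(P))$ truncated to that interval. The truncation does not increase the error on $\mathcal A$. Since $X$ is bounded, (20) shows that the left side of (21) is at most $\mathcal R_K(\hat\psi)+o(1)$, uniformly in $\hat\psi$. Using $b^2/v\ge2b-v$ for $v>0$, we obtain

$$\inf_{\hat\psi}\mathcal R_K(\hat\psi)\ge\frac{2\operatorname{Cov}(S,G)-\operatorname{Var}G}K-\frac{10}{L^2}-o(1).$$

Because $G$ is a function of $N$, we have $\operatorname{Cov}(S,G)=\operatorname{Cov}(U,G)$. The first term on the right therefore equals $V_K-\operatorname{Var}(U-G)/K$, which is at least $V_K-\epsilon-o(1)$. Since $L$ and $\epsilon$ are arbitrary, this completes the proof of Prop. 1. □

## 5 Comparison with LSPE(λ) and Model-Based Evaluation

Let $V_\infty$ be the variance of the orthogonal projection of $F$ on the affine functions of the counts of a single cycle. As the proof of Prop. 4 shows, this is the classical efficiency bound per cycle. We always have

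$$V_\infty\le V_K\le\operatorname{Var}F.$$

The right side is the variance obtained by using the sample mean of $f$ in (1), without replay. The next result identifies regimes in which each end is reached.

**Proposition 3.** *Let Assumption 1 hold.*

*(a) If $n/K\to0$, then $V_K-V_\infty\to0$.*

*(b) If, with probability tending to 1, we have $N(x)=1$ for all $x\in V(\omega_1)$, then $\operatorname{Var}F-V_K\to0$.*

*Proof.* (a) The variables $S$ and $U$ have the same projection on the affine functions of $N$, and this projection has variance $KV_\infty$. So $V_K-V_\infty=\min_c\operatorname{Var}(U-c\cdot N)/K$. A tame function has $|I|\le Cn$, so a cycle touches some index with probability $O(n/K)$. By (7), the exponential part of the function has variance $o(K)$. The result follows from Prop. 2.

(b) As in Step 1 of Prop. 2, we may assume that $F$ is bounded. Call an observed cycle *isolated* if $N(x)=1$ at all its states other than $o$. The sum $S_0$ of $F$ over the isolated cycles is determined by $N$. Hence

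$$\operatorname{Var}F-V_K=\operatorname{Var}(S-U)/K\le\operatorname{Var}(S-S_0)/K.$$

Adding a cycle $\omega$ changes $S-S_0$ only if $\omega$ is not isolated in the enlarged sample, and then by at most $C|\omega|$. The Efron–Stein inequality completes the proof. □

In the episodic version of the problem, traces are cut at $o$ and only $f_1$ is needed. The method without replay is then LSTD(λ) itself. So part (b) and Prop. 1 show that this version of LSTD(λ) is optimal among all methods when states are rarely revisited.

We next consider a fixed chain. Let $\Sigma_0$ be the common asymptotic covariance of $\sqrt t\,(r_t-r^*)$ for LSPE(λ) and LSTD(λ) after $t$ transitions [8, Prop. 6]. In the average cost case we take the variant that uses the latest average cost estimate in all terms [8, footnote 1]. The corresponding variance of the replay method, per transition, is $V_\infty E|\omega|$. Define

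$$d(x,y)=g(x,y)-\eta^*+(\beta\phi(y)-\phi(x))'r^*,$$

$$v(x)=E\Big[\sum_{j\ge0}\alpha^jd(x_j,x_{j+1})\ \Big|\ x_0=x\Big],\qquad \xi(x,y)=d(x,y)+\alpha v(y)-v(x).$$

A subscript $k$ on a function of a transition denotes its value at $(x_k,x_{k+1})$.

**Proposition 4.** *For a fixed chain with $A$ invertible,*

$$a'\Sigma_0a=V_\infty E|\omega|+\sum_x\pi(x)\operatorname{Var}\big(a'A^{-1}z_k\mid x_k=x\big)\operatorname{Var}\big(\xi_k\mid x_k=x\big).\tag{22}$$

*Proof.* Since $z_k-\alpha z_{k-1}=\phi(x_k)$, summation by parts gives

$$\sum_{k<t}z_kd_k=\sum_{k<t}\big(z_k\xi_k+\phi(x_k)v(x_k)\big)+O(1).$$

Let $\chi(x,y)=\phi(x)v(x)$ in the discounted case. In the average cost case, subtract $(g(x,y)-\eta^*)Ez_k$ from this, to account for the estimation of $\eta^*$. The stationary mean of $\chi$ is zero. By the Poisson equation, there is a function $\hat\chi$ with $E[\hat\chi_k\mid x_k]=0$ whose partial sums differ from those of $\chi$ by a bounded amount. Thus

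$$t(r_t-r^*)=-A^{-1}\sum_{k<t}(z_k\xi_k+\hat\chi_k)+o_p(\sqrt t).$$

Put $\bar z(x)=E[z_k\mid x_k=x]$ and $\zeta^*(x,y)=-a'A^{-1}\big(\bar z(x)\xi(x,y)+\hat\chi(x,y)\big)$. By the Markov property, the martingale differences $\zeta_k^*$ and $a'A^{-1}(z_k-\bar z(x_k))\xi_k$ are uncorrelated. This gives (22), with $E(\zeta_k^*)^2$ as its first term.

To identify that term, perturb $P(x,y)$ to $P(x,y)(1+\epsilon\zeta(x,y))$, where $E[\zeta_k\mid x_k]=0$. Differentiate the equation $\sum_x\pi(x)\phi(x)v(x)=0$, which defines $r^*$, at $\epsilon=0$. The dependence through $\pi$ and $\eta^*$ contributes $E[\hat\chi_k\zeta_k]$. The direct dependence of $v$ on $P$ contributes $E[\bar z(x_k)\xi_k\zeta_k]$, and the dependence on $r^*$ contributes $A\,dr^*/d\epsilon$. So the derivative of $a'r^*$ is $E[\zeta_k^*\zeta_k]$.

Computed from cycles, the same derivative is $\operatorname{Cov}(F,\zeta\cdot\omega)$. By the martingale decomposition of an additive sum along a cycle, every affine function of $\omega$ equals some $\zeta\cdot\omega$ plus a constant. Also, $\operatorname{Cov}(\zeta^*\cdot\omega,\zeta\cdot\omega)=E|\omega|\,E[\zeta_k^*\zeta_k]$. The projection of $F$ is therefore $\zeta^*\cdot\omega/E|\omega|$, and $E(\zeta_k^*)^2=V_\infty E|\omega|$. □

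The loss in (22) vanishes for λ = 0. For λ > 0, it is positive as soon as some state has both a random value of $a'A^{-1}z_k$ and a random value of $\xi_k$.

**Example 1.** This example shows the transition between the two regimes. There are $M$ hubs, each with two entry states and two exit states, labeled $\pm1$. From $o$, the chain moves to a uniformly chosen entry, then to its hub, then to one of the two exits with equal probability, and then back to $o$. The single feature equals the label at an entry and is zero elsewhere. The transition into an exit costs the label of that exit, and all other costs are zero. Let $a=1$ and $\alpha>0$.

Assumption 1 holds uniformly in $M$. Here $r^*=0$, and $F$ is $\alpha$ times the product of the two labels of a cycle. A hub visited $j\ge1$ times contributes to $U$ the amount

$$\frac\alpha j\,(\text{sum of its entry labels})\,(\text{sum of its exit labels}),$$

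which has mean zero and variance $\alpha^2$. Given the numbers of visits, different hubs are independent. Hence, if $K/M\to c\in(0,\infty)$,

$$V_K=\alpha^2\,\frac MK\Big(1-\big(1-\tfrac1M\big)^K\Big)\longrightarrow\alpha^2\,\frac{1-e^{-c}}c.$$

By Prop. 1, this is the exact local minimax risk. The classical bound is $V_\infty=0$, so it is not attainable. By (22), the variance per cycle of LSPE(λ) and LSTD(λ) is $\alpha^2/(1-\alpha^8)$, and the law of their iterates does not depend on $M$. They lose a factor of more than $c$. □

**Example 2.** Replay cannot be replaced by solving the estimated model $P_N$. Let the chain move from $o$ to one of $M$ states chosen uniformly. At each later step it stays there or returns to $o$, with equal probability. Take $\beta<1$, $\lambda=1$, the indicator of $o$ as the only feature, and cost 1 on leaving $o$ and 0 otherwise. Then $r^*=1/(1-E\beta^{|\omega|})$.

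If $K/M\to0$, almost every cycle is the only one to visit its state. The model $P_N$ replaces the observed holding time at that state by a geometric variable with the same mean. By Jensen's inequality, this strictly increases the mean of $\beta^{|\omega|}$ whenever the observed holding time exceeds 1. The model-based estimate therefore converges to a limit greater than $r^*$. □

## 6 Concluding Remarks

We have found the smallest asymptotic error with which the solution of the projected Bellman equation can be estimated, for any number of states, and a method that attains it. The optimality of LSPE(λ) proved in [8] holds among temporal difference methods. Beyond that class, all of the possible improvement is obtained by recombining the past and the future of the trajectory at repeated states.

The proof of Prop. 1 used only that the target is a smooth function of finitely many cycle means with at most quadratic growth. It therefore applies to other quantities as well. These include the variance of the cost of an episode and, with bounded likelihood ratio derivatives, the regenerative expression for the average cost gradient in [26].

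The result has limitations. It is asymptotic, and we have not estimated the $o(1)$ terms. Assumption 1 excludes sequences of chains with no frequently visited state, and those in which states other than $o$ have unboundedly many neighbors. For such chains, replay still preserves the mean of the cycle statistics and does not increase their covariance, but we have not proved that it is optimal. Finally, the method stores the observed transitions, whereas LSPE(λ) stores only $O(s^2)$ numbers.
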